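\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The optimal index of massive cheating\\ and the number of cheaters it can prove}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing agencies sanction an examination room when a large share of its students appear to have copied. We determine the largest share that can be proved from the answer sheets by any procedure that keeps its type-I error rate however the cheaters behave. The result is asymptotic in the size of the room. It covers any response distribution and any form of cheating within independent rings of bounded size, outside a critical window. A single index attains the optimum over large families of alternatives. In a room of $n$ students, it flags a group of $\ell$ when their likelihood ratio is well above $n^{\ell-1}$, and finds the cheapest way of removing students so that no flagged group remains. Suppose that equally able students take an exam with $N$ questions, and that each copier takes $k=o(N)$ answers from one source. A positive share becomes provable at a sharp threshold of order $\sqrt{N\log n}$, but no share above one half is provable until $k$ is of order $N^{3/4}(\log n)^{1/4}$. These thresholds remain the same if the cheaters are chosen before the exam. For that case, and copying in pairs, we also find the exact exponent of the provable number of cheaters below the first threshold.

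\medskip
\noindent\textbf{Key Words:} Answer Copying, Massive Cheating, Lower Confidence Bounds, Likelihood Ratio.

\noindent\textbf{JEL Classification:} C12, I20
\end{abstract}

\section{Introduction}

An agency that suspects widespread copying often acts against a room rather than against a student. In Colombia, a room has had to retake the national exam when more than 60\% of its students were suspected. Romero, Riascos and Jara (2014) used the Neyman--Pearson Lemma to justify the usual indices for a given pair of students, such as the $\omega$ index of Wollack (1997). To detect massive cheating, they proposed testing every pair in the room, applying the correction of Benjamini and Hochberg (1995), and counting the suspects.

This last step leaves three problems open. First, the share of suspects need not be the share of copiers. Similar answers also incriminate the source, and one student who copies from many classmates can incriminate all of them. Second, the tests share students, so they are dependent. Third, flagged pairs may not exhaust the evidence. Many weak similarities can add up, and a group can be suspicious when none of its pairs is. The question behind all three is how many students the answer sheets prove to have cheated.

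We answer it by deriving the optimal lower confidence bound for that number. The bound must be valid whatever the cheaters do. We evaluate it in rooms made of small rings, with an arbitrary joint distribution of answers inside a ring. Theorem \ref{main} gives a formula for the provable share and an index that attains it. Its main content is the converse. Once the flagged groups have been broken up, and the distribution of a single sheet has been corrected, all the remaining evidence could have been produced by a vanishing fraction of the room. This is so even when that evidence shows beyond doubt that somebody cheated.

We then evaluate the formula for ordinary copying. There is a wide range in which nearly every student is flagged, and 90\% may have copied, and yet no valid procedure can establish that 60\% did. Finally, we show that these limits do not come from students selecting themselves into cheating, and we find what can be proved when copying is too weak for the flags to work.

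Earlier work on group cheating finds suspicious classrooms, clusters or cliques (Jacob \& Levitt, 2003; Wollack \& Maynes, 2017; Belov \& Wollack, 2021), without optimality results for the number of cheaters. Lower confidence bounds for the number of false hypotheses were developed by Meinshausen and Rice (2006) and Goeman and Solari (2011). Here that number would count pairs, and one cheater can falsify $n-1$ of the pairwise hypotheses. Our formulation is in the spirit of the robust tests of Huber (1965) and the one-sided inference of Donoho (1988), which concern independent observations.

The closest mathematical results are on shuffled databases. Dai, Cullina and Kiyavash (2019) show that thresholding likelihood ratios identifies correlated Gaussian pairs once their mutual information passes $\log n$, and our pair flags are theirs. Wang and Hu (2026) relate the recovery of larger groups to a multivariate information. K and Nazer (2022), Elimelech and Huleihel (2023) and Paslev and Huleihel (2023) study when the presence of dependence can be detected, which takes much less information. These articles recover the groups or test complete independence. We know of no earlier determination of how many units can be proved to be responsible for the dependence.

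Section 2 derives the index. Section 3 applies it to copying and to the 60\% rule. Section 4 treats cheaters chosen in advance, Section 5 treats weak copying, and Section 6 concludes.

\section{Applying likelihood ratios to massive cheating}

Let $\X$ be the finite set of possible answer sheets. The sheets $Y_1,\dots,Y_n$ that the students would produce on their own are independent with a common law $P$ of full support. For instance, $P$ may be a nominal response model averaged over the school's ability distribution. We only assume that $P$ belongs to a known family $\PP$. The students hand in $X_1,\dots,X_n$, and the number of cheaters is
\[
D=\#\{j: X_j\neq Y_j\}.
\]
A \emph{scenario} is any joint law of $(Y,X)$ with $Y\sim P^n$ for some $P\in\PP$. Thus a student may decide to cheat after seeing the exam, and may use several sources. An \emph{index} is a possibly randomized function $\hat D$ of $X$. It has \emph{level} $\alpha\in(0,1)$ if $\Pr(\hat D>D)\le\alpha$ in every scenario.

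Next we describe the alternatives. Let $b\ge2$ divide $n$, and let $Q$ be any law on $\X^b$. In a \emph{$Q$-room} the students are assigned uniformly at random to the seats of $n/b$ rings, and the rings independently hand in sheets with law $Q$. The assignment is not observed. Since $Q$ may be a mixture, a ring may be honest or may split into smaller ones.

\subsection{The index}

Let $Q_\ell$ be the law of $\ell$ sheets drawn without replacement from one ring, and let $L_\ell=Q_\ell/P^\ell$. Given $\lambda>0$, a group of $\ell$ students, $2\le\ell\le b$, is \emph{flagged} if their sheets satisfy
\begin{equation}\label{flag}
L_\ell>\lambda n^{\ell-1}.
\end{equation}
A flagged pair has a $p$-value below $1/(\lambda n)$. For fixed $\lambda$, this is the order of the Benjamini--Hochberg cutoff when order $n$ of the pairs are rejected.

A set of students is \emph{clean} if it contains no flagged group. For a weight $w:\X\to[0,1]$ and a list $x$ of sheets, from a ring or from the whole room, define
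\[
H_w(x)=\max_{K\text{ clean}}\ \sum_{j\in K}w(x_j).
\]
The quantity that will turn out to be the provable share is
\begin{equation}\label{delta}
\delta_\lambda(P,Q)=\max_{w}\Big\{\E_P\, w-\frac1b\,\E_Q H_w\Big\},
\qquad
\delta_\lambda(Q)=\min_{P\in\PP}\delta_\lambda(P,Q).
\end{equation}
If $Q_1=P$, then $w\equiv1$ is a maximizer, and $\delta_\lambda(P,Q)$ is the expected fraction of a ring that must be removed to leave it clean. If nothing is ever flagged, it is the total variation distance between $P$ and $Q_1$.

Let $\PP$ and a family $\QQ$ of alternatives be finite. For each $(P,Q)$, let $w_{PQ}$ be a maximizer in \eqref{delta}, and let $H_{PQ}$ be the corresponding function $H_w$. Our index is
\[
\hat D^*=\min_{P\in\PP}\max_{Q\in\QQ}\big\{n\E_P\, w_{PQ}-H_{PQ}(X)\big\}-\kappa,
\qquad
\kappa=\frac n\lambda+\sqrt{\frac n2\log\frac{|\QQ|}\alpha}.
\]

\begin{thm}\label{main}
Let $1\le\lambda\le n$, $u>0$ and $Q\in\QQ$.
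\begin{enumerate}
\item (Level) The index $\hat D^*$ has level $\alpha$.
\item (Power) In a $Q$-room, with probability at least $1-|\PP|e^{-2u^2/(bn)}$,
\[
\hat D^*\ge n\delta_\lambda(Q)-\kappa-u.
\]
\item (Optimality) In a $Q$-room, every index $\hat D$ of level $\alpha$ satisfies, with probability at least $1-\alpha-e^{-2u^2/(bn)}$,
\[
\hat D\le n\delta_{1/\lambda}(Q)+3b^2n\lambda^{-1/(b+2)}+\lambda+2u.
\]
\end{enumerate}
\end{thm}

The error terms do not depend on the number of questions, on the response model or on the form of the cheating.

\subsection{Proof of the theorem}

We need two known results.

\begin{thm}[Bounded differences; Boucheron, Lugosi \& Massart, 2013, Chapters 3 and 6]\label{bd}
Let $F$ be a function of independent variables that changes by at most $c_j$ when the $j$th variable changes. Then $\Var F\le\frac14\sum c_j^2$. Each of $\Pr(F\ge\E F+u)$ and $\Pr(F\le\E F-u)$ is at most $\exp(-2u^2/\sum c_j^2)$.
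\end{thm}

\begin{thm}[Strassen, 1965]\label{str}
Let $\mu$ and $\nu$ be laws on two finite sets, and fix a relation between the sets. The least probability of an unrelated pair, over all couplings of $\mu$ and $\nu$, is $\max_A\{\mu(A)-\nu(A^+)\}$. Here $A^+$ is the set of points related to some point of $A$.
\end{thm}

Our first lemma changes about $n\delta_{1/\lambda}$ sheets so as to leave only weak dependence in the rings. The second shows that a room of such rings is a few more changes away from an honest room.

\begin{lemma}\label{repair}
Let $1\le\lambda\le n$. There is an exchangeable law $Q'$ on $\X^b$ with
\begin{equation}\label{weak}
Q'_1=P,\qquad Q'_\ell\le \frac{2^\ell n^{\ell-1}}{\lambda}\,P^\ell\quad(2\le\ell\le b),
\end{equation}
such that a $Q$-room can be turned into a $Q'$-room by changing at most $n\delta_{1/\lambda}(P,Q)+\lambda$ sheets on average.
\end{lemma}

\begin{proof}
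Use the flags with parameter $1/\lambda$, and write $\delta=\delta_{1/\lambda}(P,Q)$. Consider randomized rules that see the sheets of a ring and keep a clean set $K$. Each rule defines a measure $\nu(y)=\frac1b\E\,\#\{j\in K:X_j=y\}$, and these measures form a compact convex set. By the minimax theorem,
\[
\delta=\max_w\min_\nu\sum_y w(y)\big(P(y)-\nu(y)\big)=\min_\nu\sum_y\big(P(y)-\nu(y)\big)_+ .
\]
Take a minimizing rule. Subsets of clean sets are clean, so we may drop kept students at random, with probabilities that depend on their sheets. We first reduce $\nu$ to $\min(\nu,P)$, which has mass $1-\delta$. We then reduce it further to mass $1-\delta'$, where $\delta'=\max(\delta,\lambda/n)$. Permuting the seats at random makes the sheets and $K$ jointly exchangeable.

Replace each sheet outside $K$ by an independent draw from $(P-\nu)/\delta'$, and let $Q'$ be the resulting law. Then $Q'_1=P$, and $n\delta'\le n\delta+\lambda$ sheets are replaced on average. The replacement law has density at most $1/\delta'\le n/\lambda$ with respect to $P$.

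Split $Q'_\ell/P^\ell$ into $2^\ell$ terms according to $B=K\cap\{1,\dots,\ell\}$. If $|B|\ge2$, the group $B$ is not flagged, so the term is at most $\lambda^{-1}n^{|B|-1}(n/\lambda)^{\ell-|B|}$. If $|B|=1$, it is at most $(n/\lambda)^{\ell-1}$, because $\nu\le P$. If $B$ is empty, it is at most $\delta'(1/\delta')^{\ell}\le(n/\lambda)^{\ell-1}$. Every term is therefore at most $n^{\ell-1}/\lambda$.
\end{proof}

\begin{lemma}\label{dissolve}
Let $Q'$ be exchangeable and satisfy \eqref{weak}. Let $F$ be a symmetric function of $n$ sheets that changes by at most one when one sheet changes. Then the means of $F$ in a $Q'$-room and under $P^n$ differ by at most $3b^2n\lambda^{-1/(b+2)}$.
\end{lemma}

\begin{proof}
Put $\eps=2b^2\lambda^{-1/(b+2)}$. As in Lindeberg's method, replace the rings one at a time by $b$ independent sheets with law $P$. The idea is that each ring can hide among the sheets already replaced. Consider the step that brings the number of independent sheets from $M-b$ to $M$. It changes the mean by at most $b$, so the steps with $M\le\eps n$ contribute at most $\eps n$ in total.

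Suppose $M>\eps n$, and condition on the rings that come later. Then $F$ is a symmetric function of $M$ sheets. Let $Z_1,\dots,Z_M$ be independent with law $P$, write $L'_\ell=Q'_\ell/P^\ell$, and set
\[
U=\binom Mb^{-1}\sum_{|B|=b}L'_b(Z_B).
\]
By symmetry and Theorem \ref{bd}, the step changes the mean by
\begin{equation}\label{step}
\big|\E[(U-1)F(Z)]\big|\le\sqrt{\Var U\,\Var F}\le\tfrac12\sqrt{M\Var U}.
\end{equation}

If $|B\cap B'|=\ell$, then $\E[L'_b(Z_B)L'_b(Z_{B'})]=\E_{P^\ell}(L'_\ell)^2$. This equals one for $\ell=0$, and also for $\ell=1$ because $Q'_1=P$. For $\ell\ge2$ it is at most $2^\ell n^{\ell-1}/\lambda$, by \eqref{weak}. Two independent uniform $b$-subsets share $\ell$ points with probability at most $\binom b\ell(b/M)^\ell\le(b^2/M)^\ell/\ell!$. Hence
\[
M\Var U\le\frac{M}{\lambda n}\sum_{\ell=2}^b\frac1{\ell!}\Big(\frac{2b^2n}M\Big)^\ell
\le\frac1\lambda\Big(\frac{2b^2}\eps\Big)^b=\lambda^{-2/(b+2)}.
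\]
Summing \eqref{step} over at most $n/b$ steps and adding $\eps n$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Level.} Let $P$ be the true law and fix $Q\in\QQ$. Changing one sheet changes $H_{PQ}$ by at most one, since that student can be left out of the clean set. In particular $H_{PQ}(X)\ge H_{PQ}(Y)-D$. By Markov's inequality, the expected number of flagged groups in $Y$ is at most
\[
\sum_{\ell\ge2}\binom n\ell\frac1{\lambda n^{\ell-1}}\le\frac n\lambda .
\]
Removing one student from each leaves a clean set, so $\E H_{PQ}(Y)\ge n\E_P\,w_{PQ}-n/\lambda$. By Theorem \ref{bd}, $H_{PQ}(Y)\ge n\E_P\,w_{PQ}-\kappa$ except with probability $\alpha/|\QQ|$. When this holds for all $Q\in\QQ$, we have $\hat D^*\le D$.

\emph{Power.} A clean set meets each ring in a clean set. Thus $H_{PQ}(X)$ is at most the sum of the values of $H_{PQ}$ on the $n/b$ rings. These values are independent and lie in $[0,b]$. Their sum has mean $n\E_P\,w_{PQ}-n\delta_\lambda(P,Q)$. Apply Theorem \ref{bd} and a union bound over $\PP$.

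\emph{Optimality.} Let $P$ attain the minimum in $\delta_{1/\lambda}(Q)$, and put
\[
\Delta=n\delta_{1/\lambda}(Q)+\lambda+3b^2n\lambda^{-1/(b+2)}.
\]
Regard a room as a multiset of sheets. The distance between two multisets is the least number of sheets that must be changed to turn one into the other. Let $\mu$ and $\nu$ be the laws of the multiset in a $Q$-room and under $P^n$. Call two multisets related if their distance is at most $\Delta+2u$.

For a nonempty set $A$ of multisets, let $F$ be the distance to $A$. Lemmas \ref{repair} and \ref{dissolve} give $\E_\nu F\le\E_\mu F+\Delta$. If $\E_\mu F>u$, Theorem \ref{bd} applied to the rings gives $\mu(A)\le e^{-2u^2/(bn)}$. Otherwise $\E_\nu F\le\Delta+u$, and the same theorem gives $\nu(A^+)\ge1-e^{-2u^2/n}$. In both cases $\mu(A)-\nu(A^+)\le e^{-2u^2/(bn)}$. By Theorem \ref{str}, the multisets can be coupled so that they are related except with this probability.

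Match the sheets of the two multisets so that as many as possible agree, and assign the $n$ matched pairs to the students in uniformly random order. This is a scenario in which $Y\sim P^n$ and $X$ has exactly the law of a $Q$-room. In it, $D\le\Delta+2u$ except with probability $e^{-2u^2/(bn)}$, and $\hat D\le D$ except with probability $\alpha$.
\end{proof}

\subsection{Uniform optimality}

From now on $n\to\infty$ with $b$ and $\alpha$ fixed. The exam and all the laws may vary with $n$. Taking $u=\eps n/4$ in Theorem \ref{main} gives the following.

\begin{corollary}\label{opt}
Suppose that $\lambda\to\infty$, $\lambda=o(n)$ and $\log|\PP|+\log|\QQ|=o(n)$. Consider any sequence $Q\in\QQ$ for which $\delta_\lambda(Q)$ and $\delta_{1/\lambda}(Q)$ have a common limit $\delta$. For every $\eps>0$, in the $Q$-room,
\[
\Pr\big(\hat D^*>(\delta-\eps)n\big)\to1,
\qquad
\limsup\Pr\big(\hat D>(\delta+\eps)n\big)\le\alpha
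\]
for every index $\hat D$ of level $\alpha$.
\end{corollary}

We call $\delta$ the \emph{provable share}. If $\delta>0.6$, rejecting $H_0:D\le0.6n$ when $\hat D^*>0.6n$ has power tending to one. If $\delta<0.6$, no level-$\alpha$ test of $H_0$ has limiting power above $\alpha$.\footnote{In the scenario built above, set $X=Y$ on the exceptional event. The result satisfies $H_0$, and the law of $X$ changes by $o(1)$.}

The two values of $\delta$ in the corollary can differ only because of groups whose likelihood ratio is within a factor $\lambda$ of $n^{\ell-1}$. This critical window is always limited. Fix $\PP$, $Q$ and $\lambda\ge1$, and let $g(n)$ be $\delta_1(Q)$ as a function of the real parameter $n$ in \eqref{flag}. Then $g$ is nonincreasing, takes values in $[0,1]$, and
\[
0\le\delta_{1/\lambda}(Q)-\delta_\lambda(Q)\le g(n/\lambda)-g(\lambda n).
\]
The integral of the right side with respect to $\log n$ is at most $2\log\lambda$. So the gap exceeds $\eps$ only for $\log n$ in a set of length at most $2\eps^{-1}\log\lambda$, however long the exam is.

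The assumptions need only hold approximately. If a room can be coupled with a $Q$-room so that at most $d$ sheets differ, parts 2 and 3 of Theorem \ref{main} hold for it with an extra error $d$. For part 2, $\hat D^*$ changes by at most one per sheet; for part 3, compose the couplings. For example, suppose the students sit in a row in random order, and each copies by a common rule from the unaided work of the previous one. Making every $b$th student honest gives a $Q$-room, with $d=n/b$.

In the same way, infinite families can be replaced by $\eps$-nets in total variation. To cover the laws $P$ outside the net, subtract the upper $\alpha$ quantile of a Binomial$(n,\eps)$ variable, which gives level $2\alpha$. Thus the ability distribution and the form of cheating may both be unknown, provided that the nets have $e^{o(n)}$ elements.

\section{Answer copying and the 60\% rule}

In this section and the next two, $\PP=\{P\}$ and the students are equally able. There are $N$ questions with $m\ge2$ options each. Under $P$ the answers are independent, and option $v$ of question $i$ has probability $\pi_{iv}\ge\pi_0$. The numbers $m$ and $\pi_0>0$ are fixed, and $C$ denotes constants that do not depend on $n$.

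Label the seats of a ring $1,\dots,b$. Assume that its answers are independent across questions and that each seat's sheet has law $P$. For a set $B$ of seats, let $Q_B$ be the law of their sheets, and put
\[
L_B=Q_B/P^{|B|},\qquad I(B)=\E_Q\log L_B=\sum_{i=1}^N I_i(B),
\]
where $I_i(B)$ is the contribution of question $i$. Assume that $I(B)/\log n\to c(B)\in[0,\infty]$. Call a set $K$ of seats \emph{quiet} if $c(B)<|B|-1$ for every $B\subset K$ with $|B|\ge2$. Let $a$ be the largest size of a quiet set.

\begin{thm}\label{info}
Suppose that every set that is not quiet contains a set $B$ with $c(B)>|B|-1$. Then the provable share is $1-a/b$.
\end{thm}

\begin{proof}
Write $\log L_B=\sum_i\xi_i$ as a sum over questions. The likelihood ratio of one question lies in $[0,\pi_0^{-b}]$, and $z\log^2z\le C(z\log z-z+1)$ on this interval. Therefore
\begin{equation}\label{var}
\E_Q\,\xi_i^2\le C I_i(B).
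\end{equation}
By Chebyshev's inequality, $\log L_B/\log n\to c(B)$ in probability.

Let $\ell=|B|$. The ratio $Q_\ell/Q_B$ is at least $1/b!$ and has mean at most one under $Q_B$. So on the sheets of $B$, the difference $\log L_\ell-\log L_B$ is bounded in probability. Take $\lambda=\log n$. With probability tending to one, the clean subsets of a ring are exactly the quiet ones, both for $\lambda$ and for $1/\lambda$. Since $Q_1=P$, both values of $\delta$ tend to $1-a/b$.
\end{proof}

Now suppose that each copier has one source, and that the links between copiers and sources form a fixed forest on the $b$ seats. Independently on each question, each copier adopts with probability $\rho$ the answer that the source hands in. A copier thus takes $k=N\rho$ answers on average. Suppose that $\rho\to0$ and that
\[
\frac{(m-1)N\rho^2}{2\log n}\to r\in[0,\infty],\qquad
\frac{(m-1)N\rho^4}{2\log n}\to s\in[0,\infty).
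\]

\begin{corollary}\label{forest}
Let $\tau$ be the least number of seats that touch every link of the forest.
\begin{enumerate}
\item If $r<1$, the provable share is zero.
\item If $r>1$ and $s=0$, the provable share is $\tau/b\le1/2$. The upper bound $\tau/b$ holds whenever $s=0$.
\item If $b-1$ students copy from one source, $s>0$ and $2/s$ is not an integer, the provable share is $1-a/b$ with $a=\max\{1,\min(b-1,\lfloor2/s\rfloor)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If no two members of $B$ are connected, then $I(B)=0$. Otherwise let $d$ be the least distance between two of them, and let $e(B)$ count the pairs in $B$ at that distance.

On a given question, seats joined by links that were used share one answer, and different components answer independently. Each pair at distance $d$ is joined with probability $\rho^d$. Any other way of joining members of $B$ needs at least $d+1$ links. The likelihood ratio of question $i$ is therefore
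\[
1+\rho^d\sum_{\{j,j'\}}\Big(\frac{1\{x_{ji}=x_{j'i}\}}{\pi_{ix_{ji}}}-1\Big)+O(\rho^{d+1}),
\]
where the sum is over those $e(B)$ pairs. Under independence its terms are uncorrelated, with mean zero and variance $m-1$. Expanding $z\log z$ around one gives
\[
I(B)=(1+O(\rho))\,\frac{m-1}2\,N\rho^{2d}e(B).
\]

If $B$ contains a link, then $c(B)=re(B)$ with $e(B)\le|B|-1$. If it contains none and $s=0$, then $c(B)=0$. When $r<1$ we have $s=0$, so every set is quiet. When $r>1$ and $s=0$, the quiet sets are those without links, and $a=b-\tau$. A forest is bipartite, so $\tau\le b/2$. Whenever $s=0$, a set without links is clean with probability tending to one, and part 3 of Theorem \ref{main} gives the upper bound.

In the third case $r=\infty$, so the source is quiet only when alone. A group of $\ell\ge2$ copiers has $c(B)=s\binom\ell2$, which is below $\ell-1$ exactly when $\ell<2/s$.
\end{proof}

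The thresholds $r=1$ and $s=1$ correspond to
\[
k_1=\Big(\frac{2N\log n}{m-1}\Big)^{1/2},\qquad
k_2=N^{3/4}\Big(\frac{2\log n}{m-1}\Big)^{1/4}.
\]
Take rings in which nine students copy from a tenth. Above $k_1$ nearly everyone belongs to a flagged pair. But while $k=o(k_2)$ the provable share is only 10\%, because the sheets could also have come from a room in which the apparent sources copied from the other nine. The share then rises in steps. It passes 60\% at $s=1/2$ and reaches the true 90\% at $s=1$. For $2/9<s<1$ the additional evidence comes from groups of three or more copiers, none of whose pairs is flagged.

\section{Cheaters chosen in advance}

In a general scenario, who cheats may depend on everyone's answers. One might suspect that this causes the limits above, since in other problems adaptive contamination is strictly more harmful than contamination fixed in advance (Canonne et al., 2023).

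Call a scenario \emph{designated} if there is a set $J$ of students, independent of $Y$, such that $X_j=Y_j$ for all $j\notin J$. The students in $J$ may do anything. An index has \emph{designated level} $\alpha$ if $\Pr(\hat D>|J|)\le\alpha$ in all such scenarios. This is a weaker requirement than level $\alpha$.

\begin{thm}\label{des}
In the setting of Theorem \ref{info}, suppose also that $\max_i I_i(\{1,\dots,b\})\to0$, as is the case in Corollary \ref{forest}. For every $\eps>0$, an index of designated level $\alpha$ exceeds $(1-a/b+\eps)n$ in the $Q$-room with probability at most $\alpha+o(1)$.
\end{thm}

The proof finds a large independent sample inside the room. The following lemma, in which $a$ may be any number of seats, gives a criterion for this.

\begin{lemma}\label{inside}
Fix $a\ge2$ seats. Let $L\ge0$ be a symmetric function on $\X^a$ such that $LP^a$ is at most the law of their sheets listed in random order. For independent $Z_j\sim P$, let $V_M$ be the average of $L(Z_1,Z_B)$ over the $(a-1)$-subsets $B$ of $\{2,\dots,M\}$. Suppose that $M_0\ge a$ and that, for $M_0\le M\le n$,
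\[
\E\big(|V_M-1|-\eps_M\big)_+\le\zeta,\qquad 0\le\eps_M\le\frac1{6a}.
\]
If $n\zeta\to0$ and $M_0+\sum_M\eps_M=o(u)$, then an index of designated level $\alpha$ exceeds $(1-a/b)n+u$ with probability at most $\alpha+o(1)$.
\end{lemma}

\begin{proof}
We may assume $u\le an/b$, since $J$ can always be the whole room. Let $f$ map finite multisets of sheets to $[0,1]$ and be nondecreasing under inclusion. Write $\phi(M)=\E f(Z_1,\dots,Z_M)$. We claim that adding an independent ring to $M-a$ independent sheets gives
\begin{equation}\label{one}
\E f(Z_1,\dots,Z_{M-a},\text{ring})\ge(1-3a\eps_M)\phi(M)+3a\eps_M\phi(M-a)-3a\zeta .
\end{equation}

Let $Z=(Z_1,\dots,Z_M)$, and let $U$ be the average of $L(Z_B)$ over all $a$-subsets. Put $\theta=\E U=\E V_M$, so that $0\le1-\theta\le\eps_M+\zeta$. By monotonicity and symmetry, the left side of \eqref{one} is at least
\[
\E[Uf(Z)]+(1-\theta)\phi(M-a).
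\]
Let $\E_j$ denote integration over $Z_j$, and let $V^j$ be $V_M$ with $j$ in the role of $1$. The martingale differences of $U$ are
\[
g_j=\frac aM\,\E\big[V^j-\E_jV^j\mid Z_1,\dots,Z_j\big],\qquad U=\theta+\sum_{j=1}^M g_j .
\]
Let $\nabla_j\in[0,1]$ be the decrease in $f(Z)$ when $Z_j$ is deleted. Since $\E_jg_j=0$, we have $\E[g_jf(Z)]=\E[g_j\nabla_j]$. With $e_j=(|V^j-1|-\eps_M)_+$, we also have $V^j-\E_jV^j\ge-2\eps_M-e_j-\E_je_j$. Thus
\[
\E[g_j\nabla_j]\ge-\frac{2a}M\Big(\eps_M\big(\phi(M)-\phi(M-1)\big)+\zeta\Big).
\]
Summing over $j$, and using $\phi(M-1)\ge\phi(M-a)$ and $2a+1\le3a$, proves \eqref{one}.

Keep one sheet from each of the first $M_0$ rings. These sheets are independent with law $P$. Apply \eqref{one} to the other rings in turn, conditioning on those that come later. This gives $\E f(\text{room})\ge\E\phi(M^*)-3an\zeta$. Here $M^*$ is the final state of a chain that starts at $M_0$ and takes $n/b-M_0$ steps. From $M-a$ it stays put with probability $3a\eps_M\le1/2$, and otherwise it moves to $M$. The expected number of stays is at most $6a\sum_M\eps_M$. By Markov's inequality, $M^*\ge n':=\lceil an/b-u\rceil$ with probability tending to one. Hence, uniformly in $f$,
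\[
\E f(\text{room})\ge\phi(n')-o(1).
\]

For a set $A$ of multisets of size $n'$, take $f$ to be the indicator of containing a member of $A$. Theorem \ref{str} then couples a sample $y$ of $n'$ independent sheets with the multiset $x$ of a $Q$-room, so that $y\subset x$ with probability $1-o(1)$. Choose $J$ uniformly of size $n-n'$, and let $y$ be the own sheets of the other students. Draw $x$ given $y$ from the coupling. If $y\subset x$, let the students in $J$ hand in the rest of $x$ in random order. This scenario is designated, and the law of $X$ is within $o(1)$ of the $Q$-room in total variation. Since $|J|\le(1-a/b)n+u$, the conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{des}]
If $a=1$, the sheets in the first seats already form an independent sample, and the last paragraph of the preceding proof applies. Otherwise let $K$ be a quiet set of size $a$. Choose $\gamma\in(0,1)$ with $c(B)<\gamma(|B|-1)$ for all $B\subset K$ with $|B|\ge2$. Let $G$ be the event that $L_B\le n^{\gamma(|B|-1)}$ for all these $B$, and let $L$ be the symmetrization of $L_K1_G$. Integrating $L$ against $P$ over all but $\ell\ge1$ of its arguments leaves a function bounded by $n^{\gamma(\ell-1)}$.

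\emph{The conditional mean of $V_M$.} The quantity $\E[V_M\mid Z_1=x]$ is the average over $j\in K$ of $Q(G\mid X_j=x)$. Given $X_j=x$, the terms $\xi_i$ of $\log L_B$ are independent. By \eqref{var} and $\pi_{iv}\ge\pi_0$, their total variance is $O(\log n)$.

The conditional mean of $\xi_i$ is $I_i(B)+o(\sqrt{I_i(B)})$, uniformly in $i$ and $x$. Indeed, if $j\in B$ it is a Kullback--Leibler divergence with average $I_i(B)$, so it lies in $[0,I_i(B)/\pi_0]$. If $j\notin B$, our added assumption and Pinsker's inequality show that conditioning changes the probabilities of $B$'s answers to question $i$ by factors $1+o(1)$. The claim then follows from \eqref{var}.

These conditional means are independent when $x\sim P$, and their squared ranges sum to $o(\log n)$. By Hoeffding's inequality, their sum is $I(B)+o(\log n)$ outside a set of sheets of probability $O(n^{-3})$. For the remaining sheets, Chebyshev's inequality gives $Q(G\mid X_j=x)\to1$ uniformly.

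\emph{The fluctuations of $V_M$.} Let $T=\lceil n^\gamma\rceil$, and let $W$ be the average of $L(Z_1,Z_B)$ over the $(a-1)$-subsets of a block of $T$ other indices. For a fixed even $p$, expand $W^p$ as an average over independent uniform subsets $B_1,\dots,B_p$. The last subset meets the union of the others in $\ell$ points with probability at most $(pa^2/T)^\ell$. In that case, integrating out its remaining sheets leaves a factor at most $T^\ell$. By induction,
\[
\E[W^p\mid Z_1]\le\Big(\sum_{\ell<a}(pa^2)^\ell\Big)^p .
\]
As in Hoeffding (1963), $V_M$ is an average, over permutations of $\{2,\dots,M\}$, of means of $\lfloor(M-1)/T\rfloor$ copies of $W$ that are independent given $Z_1$. Fix a small $\eta>0$. For $M\ge\eta n$, Jensen's inequality and the moment bound for independent sums give
\[
\E\big|V_M-\E[V_M\mid Z_1]\big|^p=O\big(n^{-(1-\gamma)p/2}\big).
\]

Taking $p$ large, we obtain $\E(|V_M-1|-\eta)_+\le n^{-2}$ for all $\eta n\le M\le n$ and all large $n$. The same then holds for some sequence $\eta\to0$ that decreases slowly enough. Apply Lemma \ref{inside} with $M_0=\lceil\eta n\rceil$, $\eps_M=\eta$ and $u=n\sqrt\eta$.
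\end{proof}

\section{Weak copying}

Below $k_1$ the provable share is zero, but the provable number of cheaters is still large. We find its exponent when the students copy in pairs, so that half of the room cheats. For $0<r<1$ let
\[
\beta=\begin{cases}\frac12+r & \text{if } r\le\frac14,\\[2pt] 1-(1-\sqrt r)^2 & \text{if } r\ge\frac14.\end{cases}
\]
This is the curve that Ingster (1997) and Donoho and Jin (2004) found as the detection boundary for sparse normal mixtures.

\begin{thm}\label{pairs}
In the setting of Corollary \ref{forest}, let each ring consist of one source and one copier, and let $0<r<1$. Fix $\eps>0$.
\begin{enumerate}
\item Every index of designated level $\alpha$ exceeds $n^{\beta+\eps}$ with probability at most $\alpha+o(1)$.
\item Some index of designated level $\alpha$ exceeds $n^{\beta-\eps}$ with probability tending to one.
\end{enumerate}
\end{thm}

\begin{proof}
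The likelihood ratio of a pair is the symmetric function
\[
\Lambda(x,y)=\prod_{i=1}^N\Big(1-\rho+\rho\,\frac{1\{x_i=y_i\}}{\pi_{ix_i}}\Big).
\]
For $y\sim P$, the $i$th factor is $1+O(\rho)$, with mean one and variance $\rho^2(1/\pi_{ix_i}-1)$. We have $N/\log n\to\infty$. By Hoeffding's inequality, $\sum_i(1/\pi_{ix_i}-1)=(1+o(1))N(m-1)$ uniformly on a set of \emph{typical} sheets, whose complement has probability smaller than every power of $1/n$. A Taylor expansion gives, for each fixed $t$,
\begin{equation}\label{mgf}
\E_{y\sim P}\,\Lambda(x,y)^t=n^{rt(t-1)+o(1)},
\end{equation}
uniformly over typical $x$. The same expansion gives the same value for $\E_{P^2}\Lambda^t$. From now on let $t=\min(2,r^{-1/2})\in(1,2]$, so that $\beta=1/t+r(t-1)$.

\emph{Part 1.} We may assume $\beta+\eps<1$. Put $T=n^{\beta+\eps/2}$ and $L=\Lambda1\{\Lambda\le T\}$. For typical $x$ and large $n$, \eqref{mgf} is at most $T^t/n$. Consequently
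\[
0\le1-\E_yL\le T/n,\qquad \E_yL^2\le T^2/n .
\]
Given a typical $Z_1$, the variable $(M-1)V_M$ is a sum of independent terms in $[0,T]$ with total variance at most $T^2$. By Bernstein's inequality, $|V_M-1|\le\eps_M:=CT\log n/M$ except with probability $O(n^{-3})$. Since $V_M\le n$, Lemma \ref{inside} applies with $a=b=2$, $\zeta=O(n^{-2})$, $M_0=\lceil12CT\log n\rceil$ and $u=n^{\beta+\eps}$.

\emph{Part 2.} Consider the law proportional to $\Lambda^tP^2$. Under it, $\log\Lambda/\log n\to r(2t-1)$ in probability, by Markov's inequality and \eqref{mgf} at exponents near $t$. Both sheets are typical with probability tending to one, by the Cauchy--Schwarz inequality. So there is a symmetric set $A$ of pairs of typical sheets, with probability tending to one under this law, on which $\Lambda=n^{r(2t-1)+o(1)}$ uniformly. It follows that
\[
P^2(A)=n^{-rt^2+o(1)},\qquad q:=Q(A)=n^{-r(t-1)^2+o(1)}.
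\]
Let $\psi(x)=P\{y:(x,y)\in A\}$ and $\bar\psi=\max(1/n,\max_x\psi(x))$. By \eqref{mgf}, Markov's inequality and $rt^2\le1$, we have $\bar\psi=n^{-rt^2+o(1)}$. Comparing exponents,
\begin{equation}\label{exps}
\sqrt{\bar\psi}=o(q),\qquad nq\to\infty,\qquad nq\big/\sqrt{n\bar\psi}=n^{\beta+o(1)}.
\end{equation}

Define $h(x,y)=1_A(x,y)-\psi(x)-\psi(y)+P^2(A)$. Then $-2\bar\psi\le h\le2$ and $\E_{P^2}h^2\le\bar\psi$. For every $x$, $\E_yh=0$ and $\E_yh^2\le C\bar\psi$. Let $S(K)$ be the sum of $h$ over the pairs of students in $K$. Following the closed testing principle used by Goeman and Solari (2011), set
\[
\hat D=\min\Big\{|J|:\ S(J^c)\le n\sqrt{\bar\psi/\alpha}\Big\}.
\]
In a designated scenario, $S(J^c)$ for the true $J$ has mean zero and variance at most $n^2\bar\psi$. By Chebyshev's inequality, $\hat D$ has designated level $\alpha$.

In the $Q$-room, the $n/2$ terms within rings are independent, with mean $(1+o(1))q$ and variance $O(q)$. The other terms have mean zero and are uncorrelated across different pairs of rings, so their sum has variance $O(n^2\bar\psi)$. By \eqref{exps}, the sum over the whole room is at least $nq/4$ with probability tending to one.

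Given $X_j$, the other rings contribute independent centered terms to $\sum_{j'\ne j}h(X_j,X_{j'})$. By Bernstein's inequality, all $n$ of these sums are at most $C\sqrt{n\bar\psi}\log n$ with probability tending to one. On these two events, every set $J$ satisfies
\[
S(J^c)=S(\{1,\dots,n\})-\sum_{j\in J}\sum_{j'\neq j}h(X_j,X_{j'})+S(J)
\ge\frac{nq}4-C|J|\sqrt{n\bar\psi}\log n-|J|^2\bar\psi .
\]
If $|J|\le n^{\beta-\eps}$, the last two terms are $o(nq)$ by \eqref{exps}. So is the threshold $n\sqrt{\bar\psi/\alpha}$. Hence $\hat D>n^{\beta-\eps}$.
\end{proof}

Markov's inequality and \eqref{mgf} with exponent $(1+r)/(2r)$ give $Q(\Lambda>n)\le n^{-(1-r)^2/(4r)+o(1)}$. So for $r<3-2\sqrt2$, with probability tending to one, no copier is flagged together with his or her source. The sheets nevertheless prove that there are $n^{1/2+r-o(1)}$ designated cheaters.

\section{Conclusions}

We have found the largest share of a room that can be proved to have cheated, and an index that attains it. The index flags groups by their likelihood ratio and asks how many students it takes to account for all the flags. This supports the flagging step of Romero, Riascos and Jara (2014), since similarities well below the flagging threshold add nothing to the provable share. It also calls for two changes. Groups must be examined as well as pairs, and the count of suspects must be replaced by the number of students needed to explain them. A rule based on 60\% of suspects may be a reasonable reason to repeat an exam, but it does not show that 60\% copied.

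The level of $\hat D^*$ is guaranteed for every room size. Its optimality is a statement about large rooms, and our error terms are not small in a class of thirty. With a known $P$, the correction $\kappa$ can be replaced by the upper $\alpha$ quantile of the uncorrected statistic in honest rooms, and the proof of the level still applies. The converse results assume that the seating is unknown and that cheaters may act arbitrarily; a seating chart or a trusted model of cheating can allow stronger conclusions. The exact share inside the critical window, and the performance of the index on real exams, remain to be studied.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Belov, D. I., \& Wollack, J. A. (2021). Graph theory approach to detect examinees involved in test collusion. \emph{Applied Psychological Measurement, 45}.
\item Benjamini, Y., \& Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B, 57}.
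\item Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.
\item Canonne, C., Hopkins, S. B., Li, J., Liu, A., \& Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. \emph{Proceedings of FOCS}.
\item Dai, O. E., Cullina, D., \& Kiyavash, N. (2019). Database alignment with Gaussian features. arXiv:1903.01422.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics, 16}.
\item Donoho, D. L., \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics, 32}.
\item Elimelech, D., \& Huleihel, W. (2023). Phase transitions in the detection of correlated databases. arXiv:2302.03380.
\item Goeman, J. J., \& Solari, A. (2011). Multiple testing for exploratory research. \emph{Statistical Science, 26}.
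\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association, 58}.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics, 36}.
\item Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics, 6}.
\item Jacob, B. A., \& Levitt, S. D. (2003). Rotten apples: An investigation of the prevalence and predictors of teacher cheating. \emph{Quarterly Journal of Economics, 118}.
\item K, Z., \& Nazer, B. (2022). Detecting correlated Gaussian databases. arXiv:2206.12011.
\item Meinshausen, N., \& Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Annals of Statistics, 34}.
\item Paslev, V., \& Huleihel, W. (2023). Testing dependency of unlabeled databases. arXiv:2311.05874.
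\item Romero, M., Riascos, \'A., \& Jara, D. (2014). A derivation of the optimal answer-copying index and some applications. arXiv:1409.7675.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics, 36}.
\item Wang, R., \& Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.
\item Wollack, J. A. (1997). A nominal response model approach for detecting answer copying. \emph{Applied Psychological Measurement, 21}.
\item Wollack, J. A., \& Maynes, D. D. (2017). Detection of test collusion using cluster analysis. In G. J. Cizek \& J. A. Wollack (Eds.), \emph{Handbook of quantitative methods for detecting cheating on tests}. Routledge.
\end{list}

\end{document}
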